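\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{figure}{section}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{A short proof for solving linear systems through a zero forcing set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be an $n\times n$ matrix over any field, with $m$ non-zero elements and a given zero forcing set of size $k$. Wang, Xu and Zhou state that a data structure of size $O(k^2)$, built in $O(mk)$ time, solves each system $Ax=b$ in $O(k^2+m)$ time. We replace their proof with one step of block elimination. Their construction also spends $O(k^\omega)$ time on a factorization, which their analysis leaves out and which can exceed $O(mk)$. We remove this term with a Las Vegas algorithm, and so obtain the stated bounds, in expectation, for all $m$ and $k$ and over every field.
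\end{abstract}

\section{Introduction}

A basic task in linear algebra is to solve $Ax=b$ for one matrix $A\in\F^{n\times n}$ and many vectors $b$. Over an arbitrary field $\F$, one can factor $A$ in $O(n^\omega)$ time, where $\omega$ is an exponent of matrix multiplication, and then answer each $b$ in $O(n^2)$ time \cite{IMH}. For sparse matrices there are also the iterative methods of Lanczos \cite{Lanczos} and Wiedemann \cite{Wiedemann}.

Zero forcing sets were introduced to bound the nullity of matrices with a given graph \cite{AIM,Barioli}. Wang, Xu and Zhou \cite{WXZ}, motivated by the lights out game, used them to solve linear systems. For $A$ with $m$ non-zero elements and a zero forcing set of size $k$, their main theorem gives a data structure of size $O(k^2)$ with construction time $O(mk)$ and query time $O(k^2+m)$. They reduce $A$ to a $k\times k$ \emph{core matrix}. To justify the reduction, they show that the forcing procedure is linear, prove a rank preservation lemma, and lift solutions through a three-part decomposition of the columns.

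One step is missing from their time analysis. Their algorithm \textsc{FindCore} ends by factoring the core matrix in $O(k^\omega)$ time, and the proof of \cite[Theorem 3.6]{WXZ} does not count this step. What is proved there is therefore a construction time of $O(mk+k^\omega)$.\footnote{We recall that the later conference version (COCOON 2023) gives its running time as $O(mk+k^\omega)$. We have not checked that text, and all our references are to the arXiv version.} This is $O(mk)$ only when $m=\Omega(k^{\omega-1})$.

The tools we use are known. A list of forces selects a triangular submatrix; see \cite{Barioli,TD} for this connection. Eliminating a triangular block and solving the small remaining system is called \emph{tearing} in the sparse matrix literature \cite{AD}. The closest work we know is by Han and Liang \cite[Theorems 2.11 and 2.21]{HL}, who eliminate the forcing block in a structural study of symmetric matrices. Our randomized part follows Eberly and Kaltofen \cite{EK}, who analyzed the Lanczos method with random diagonal scalings. It also borrows the squarefree characteristic polynomial argument from \cite{Chen}, the storage of an inverse through a Krylov basis from \cite{EGGSV}, and the certificate of inconsistency from \cite{GLS}. We prove everything we need from these works.

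\paragraph{Our contribution}
We observe that the core matrix is a Schur complement, which makes the linearity, rank and lifting arguments of \cite{WXZ} unnecessary. It also shows that the core matrix and its transpose can be applied to a vector in $O(m)$ time, and this lets us avoid the factorization.

\begin{theorem}[Main]\label{thm:main}
Let $\F$ be any field. Suppose we are given $A\in\F^{n\times n}$ with $m\ge1$ non-zero elements and a zero forcing set of $A$ of size $k$. There is a data structure of size $O(k^2)$ that, for each $b\in\F^n$, finds a solution of $Ax=b$ or reports that none exists in $O(k^2+m)$ time. It can be built
\begin{enumerate}
\item[(a)] in $O(mk+k^\omega)$ time, with deterministic algorithms and worst-case bounds;
\item[(b)] in $O(mk)$ time, with Las Vegas algorithms: every answer is correct, and the construction and query times hold in expectation.
\end{enumerate}
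\end{theorem}

Part (a) is all that the argument of \cite{WXZ} establishes, and its whole proof is Section~\ref{sec:det}. Section~\ref{sec:rand} proves part (b), and is needed only in the range $m=o(k^{\omega-1})$ that their argument does not reach. We do not prove a \emph{deterministic} $O(mk)$ bound in that range. Since the set of all vertices is always a zero forcing set, such a bound would solve every system with $O(n)$ non-zero elements, over every field, in deterministic $O(n^2)$ time. We know of no such algorithm.

\section{Preliminaries}

Field operations and operations on $O(\log n)$-bit integers take $O(1)$ time, and a field element takes $O(1)$ space. We write $A_{R,C}$ for the submatrix with rows $R$ and columns $C$, and $x_R$ for a subvector. As in \cite{WXZ}, a query may read the sparse matrix $A$ and the zero forcing set, which do not count toward the size of the data structure.

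The graph of $A$ has vertex set $V=\{1,\dots,n\}$ and an edge $(p,u)$ whenever $p\ne u$ and $A_{p,u}\ne0$. Color a set $Z\subseteq V$ blue. A blue vertex $p$ whose only non-blue out-neighbor is $u$ may \emph{force} $u$, which turns $u$ blue. The set $Z$ is a \emph{zero forcing set} if every vertex can be made blue in this way.

An available force stays available until its target turns blue, so forces can be performed greedily. Keep the number of non-blue out-neighbors of each vertex, and a queue of the blue vertices for which this number is one. Each row and column is then scanned $O(1)$ times, and we get a complete list of forces in $O(n+m)$ time. This procedure is deterministic, so a query can recompute the list and we need not store it.

We may assume $k\le n\le 2m$. Indeed, every column outside $Z$ is non-zero, so $n\le m+k$. If row $i$ and column $i$ are both zero, then $i\in Z$ and $i$ takes part in no force. We delete all such indices in $O(m+k)$ time, and a query handles them by checking that $b_i=0$ and setting $x_i=0$. At most $2m$ indices remain.

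A \emph{generalized inverse} of $B$ is a matrix $X$ with $BXB=B$. Given one, the system $By=c$ is solvable if and only if $y=Xc$ solves it, because $c=By'$ implies $BXc=c$. Let $\omega>2$ be such that $k\times k$ matrices can be multiplied in $O(k^\omega)$ time. Part (a) uses one outside result, which is also used in \cite{WXZ}.

\begin{theorem}[\cite{IMH}]\label{thm:imh}
Over any field, a generalized inverse of a $k\times k$ matrix can be computed deterministically in $O(k^\omega)$ time.
\end{theorem}

\section{Solving $Ax=b$ by block elimination}\label{sec:det}

We first derive the core matrix and then give the algorithm. Fix a list of forces in which $p_i$ forces $u_i$ at step $i$. Let $P=(p_1,\dots,p_{n-k})$ and $U=(u_1,\dots,u_{n-k})$, so that $U$ lists $V\setminus Z$. Let $T$ be the set of vertices that never force.

\subsection{The core matrix as a Schur complement}

\begin{lemma}\label{lem:tri}
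The matrix $L=A_{P,U}$ is lower triangular with non-zero diagonal.
\end{lemma}
\begin{proof}
Just before step $i$, the vertex $p_i$ is blue and $u_i,u_{i+1},\dots$ are not. So none of them equals $p_i$, and only $u_i$ is an out-neighbor of $p_i$. Hence $A_{p_i,u_i}\ne0$, and $A_{p_i,u_j}=0$ for $j>i$.
\end{proof}

In particular the rows of $L$ are distinct, so the $p_i$ are distinct and $|T|=k$. Define the $k\times k$ core matrix
\begin{equation}\label{eq:core}
B=A_{T,Z}-A_{T,U}L^{-1}A_{P,Z}.
\end{equation}
Multiplying a vector by $L^{-1}$ or its transpose is a sparse triangular substitution. Hence \eqref{eq:core} multiplies a vector by $B$ or $B^\top$ in $O(m)$ time.

\begin{lemma}\label{lem:schur}
$Ax=b$ holds if and only if
\[
x_U=L^{-1}(b_P-A_{P,Z}x_Z)\qquad\text{and}\qquad Bx_Z=b_T-A_{T,U}L^{-1}b_P.
\]
\end{lemma}
\begin{proof}
The rows in $P$ say $Lx_U+A_{P,Z}x_Z=b_P$, which is the first equation. The rows in $T$ say $A_{T,U}x_U+A_{T,Z}x_Z=b_T$. Substituting for $x_U$ turns this into the second equation.
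\end{proof}

\subsection{The algorithm}

The data structure consists of $B$ and a generalized inverse $X$ of $B$. Figure~\ref{alg:solve} shows a query.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.7\linewidth}
\begin{tabbing}
\quad\=\quad\=\kill
\textsc{Solve}$(A,Z,B,X,b)$\\
\>$P,U,T\gets$ the lists given by forcing from $Z$\\
\>$c\gets b_T-A_{T,U}L^{-1}b_P$\\
\>$y\gets Xc$\\
\>if $By\ne c$, return \texttt{"NO SOLUTION"}\\
\>return $x$ with $x_Z=y$ and $x_U=L^{-1}(b_P-A_{P,Z}y)$
\end{tabbing}
\end{minipage}}
\caption{Answering one query.}
\label{alg:solve}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Applying \eqref{eq:core} to the $k$ unit vectors gives $B$ in $O(mk)$ time, and Theorem~\ref{thm:imh} gives $X$ in $O(k^\omega)$ time. Both take $O(k^2)$ space. \textsc{Solve} is correct by Lemma~\ref{lem:schur}. Its products with $X$ and $B$ take $O(k^2)$ time, and its other steps take $O(m)$ time.
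\end{proof}

For lights out on an $N\times N$ grid, the first row is a zero forcing set. Here $k=N$ and $m=\Theta(N^2)$, so we recover the deterministic $O(N^3)$ bound of \cite{WXZ}.

\section{Removing the $k^\omega$ term}\label{sec:rand}

We keep $B$ and change only how $By=c$ is solved. We assume the usual access to $\F$ for randomized algorithms. We can draw a uniform element from a subset of size at least $\min(|\F|,3k^4)$ in $O(1)$ time, and if $\F$ is finite, its order is known and its elements are encoded as integers below $|\F|$.

We use the Schwartz--Zippel lemma \cite{Schwartz}: a non-zero polynomial of degree $d$ vanishes with probability at most $d/|S|$ when its variables are drawn independently and uniformly from a finite set $S$.

\subsection{A generalized inverse from $O(k)$ products}

\begin{lemma}\label{lem:lanczos}
Suppose $|\F|\ge3k^4$. In $O(mk)$ time we can compute a matrix $X$, in a factored form of size $O(k^2)$, such that $BXB=B$ with probability at least $1-1/k$. A product of $X$ or $X^\top$ with a vector takes $O(k^2)$ time.
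\end{lemma}
\begin{proof}
Draw the entries of a vector $v\in\F^k$ and the diagonal entries of two diagonal $k\times k$ matrices $D,E$ independently from a set of at least $3k^4$ elements. Put $M=B^\top DB$ and $\ip{x}{y}=x^\top My$. This form is symmetric, and $\ip{EMx}{y}=\ip{x}{EMy}$. Start with $w_1=v$, and as long as $\delta_j=\ip{w_j}{w_j}$ is non-zero, set
\[
w_{j+1}=EMw_j-\sum_{i=\max(1,j-1)}^{j}\frac{\ip{EMw_j}{w_i}}{\delta_i}\,w_i .
\]
The $w_j$ are pairwise orthogonal, by induction. The sum makes $w_{j+1}$ orthogonal to $w_{j-1}$ and $w_j$. For $i<j-1$ we have $\ip{EMw_j}{w_i}=\ip{w_j}{EMw_i}=0$, since $EMw_i$ lies in the span of $w_1,\dots,w_{i+1}$.

Let $w_1,\dots,w_s$ be the vectors with $\delta_i\ne0$, and define
\[
X=\sum_{i=1}^s\delta_i^{-1}w_iw_i^\top B^\top D .
\]
Orthogonality gives $XBw_i=w_i$ for $i\le s$. So the vectors $Bw_1,\dots,Bw_s$ are linearly independent, and $BX$ fixes them. Thus $s\le r=\rank B$, and $BXB=B$ if $s=r$. Each of the at most $k+1$ rounds takes $O(m)$ time by \eqref{eq:core}. We represent $X$ by $B$, $D$, the $w_i$ and the $\delta_i$.

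It remains to show that $s=r$ with probability at least $1-1/k$. Let
\[
K_j=[\,v\quad EMv\quad\cdots\quad(EM)^{j-1}v\,],\qquad \Delta_j=\det(K_j^\top MK_j).
\]
For $j\le s+1$, the matrix $[w_1\ \cdots\ w_j]$ is $K_j$ times a unit triangular matrix, so $\Delta_j=\delta_1\cdots\delta_j$. Hence $s<r$ implies $\Delta_1\cdots\Delta_r=0$. As a polynomial in the entries of $D,E,v$, each $\Delta_j$ has degree at most $2j^2+j\le3k^2$. By the Schwartz--Zippel lemma, it suffices to show that this polynomial is non-zero for each $j\le r$.

Take a non-singular $j\times j$ submatrix $C=B_{I,J}$. Set the diagonal of $D$ to $1$ on $I$ and $0$ elsewhere, and set the entries of $E$ and $v$ outside $J$ to $0$. Write $E_{J,J}=\diag(e_1,\dots,e_j)$ and $H=E_{J,J}C^\top C$. Then $\Delta_j$ becomes
\[
\det(C)^2\,\det[\,v_J\quad Hv_J\quad\cdots\quad H^{j-1}v_J\,]^2 ,
\]
which is non-zero if $H$ has a cyclic vector over the field $\F(e_1,\dots,e_j)$. A matrix with a squarefree characteristic polynomial has a cyclic vector, because its minimal and characteristic polynomials agree.

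So suppose that $g^2$ divides $\chi(\lambda)=\det(\lambda I_j-H)$ for a monic $g$ of positive degree in $\lambda$. By Gauss's lemma this is a factorization in $\F[e_1,\dots,e_j,\lambda]$. Each $e_i$ occurs in only one row of $H$, so $\chi$ has degree at most one in $e_i$, and $g$ involves no $e_i$. Setting all $e_i=0$ shows that $g$ divides $\lambda^j$, so $g(0)=0$. This contradicts $\chi(0)=\pm e_1\cdots e_j\det(C)^2\ne0$.
\end{proof}

\subsection{The Las Vegas algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
First suppose $|\F|\ge3k^4$. Compute $B$ as before and $X$ by Lemma~\ref{lem:lanczos}, in $O(mk)$ time. Any vector returned by \textsc{Solve} is a solution, whatever $X$ is, so only the case $By\ne c$ needs a check. In that case choose $i$ with $(c-BXc)_i\ne0$, and compute the $i$th row $z^\top$ of $I_k-BX$ and the product $z^\top B$ in $O(k^2)$ time. Note that $z^\top c\ne0$.

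If $z^\top B=0$, the core system has no solution, and we report this. Otherwise $BXB\ne B$, and we solve the core system by Gaussian elimination in $O(k^3)$ time. The event $BXB\ne B$ does not depend on $b$ and has probability at most $1/k$. So every answer is correct, and the expected query time is $O(k^2+m)$.

Now suppose $q=|\F|<3k^4$. We work in an extension $\K$ with constant-time arithmetic. Let $d\ge1$ be least with $q^d\ge k^{1/4}$, and let $\F'$ be the extension of $\F$ of degree $d$. If $d=1$, then $\F'=\F$. If $d>1$, then $q^d\le q^{2(d-1)}<\sqrt k$, so we can construct $\F'$ by exhaustive search and tabulate its operations within $O(k^2)$ time and space.

Let $\K$ be the extension of $\F'$ of degree $18$. Its defining polynomial is found by testing random polynomials for irreducibility, which at constant degree takes expected $O(\log|\F'|)$ operations \cite{Rabin}. Then $|\K|=|\F'|^{2}\,|\F'|^{16}\ge4k^4$, and each operation in $\K$ takes $O(1)$ time. Since $k\le2m$, this setup fits in the $O(mk)$ bound.

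Run the algorithm above over $\K$. If there is no solution over $\K$, there is none over $\F$. Taking constant coefficients, from $\K$ to $\F'$ and then to $\F$, is an $\F$-linear map that fixes $\F$. Applied to each coordinate, it turns a solution over $\K$ into a solution over $\F$.
\end{proof}

\end{document}
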